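\documentclass[11pt]{article}
\usepackage[includeheadfoot,margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Sin}{S_{\mathsf{in}}}
\newcommand{\Sout}{S_{\mathsf{out}}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dissim}{\operatorname{dissim}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Stat}{\mathsf{Stat}}
\newcommand{\Geo}{\mathsf{Geo}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Price of Separating Geometry from Probability}
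\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One way to explain generalization has two steps. A deterministic inequality bounds the out-of-sample error by a distance between the training data and the test data. A probabilistic argument then shows that this distance is small. We determine what such explanations can achieve when both the algorithm and the distance are arbitrary, the only requirement being the triangle inequality up to a constant factor. For convex Lipschitz learning in Euclidean space, the best rate they can certify from $n$ examples is $n^{-1/4}$, although $n^{-1/2}$ is attainable. For smooth and strongly convex losses they lose exactly the condition number. Classical perturbation analysis is optimal among them in both cases. In general they can fail altogether. Two clusters of diameter $1$ at distance $R$ can be classified with error $1/(n+1)$, while the best error that a distance between data sets can certify converges to $1/(R+1)$. Even for exact empirical risk minimization with no assumptions on the data, such explanations can require exponentially more examples than learning does. The cause is that being drawn from a common distribution is far from a transitive relation between samples, and a duality theorem shows that this is the only obstruction.
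\end{abstract}

\section{Introduction}

A model trained on past data is expected to do well on future data because the two are close. \citet{RR} have proposed making this intuition the organizing principle of generalization theory. One first proves, for all pairs of data sets, that the out-of-sample performance of the trained model is controlled by a dissimilarity between them. Statistical assumptions enter afterwards, and only to estimate the dissimilarity. Much of the existing theory has this shape. Uniform convergence and the discrepancy bounds of domain adaptation \citep{MMR,BenDavid} compare two data sets by the largest difference between their losses. Perturbation analysis compares them by the distance between their minimizers. The question behind the proposal is whether anything is lost. If a problem can be learned at some rate, is there a notion of closeness between data sets that accounts for that rate?

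The question needs a definition, since the out-of-sample error can always be declared to be the dissimilarity. We ask only that the dissimilarity obey the triangle inequality, possibly up to a constant factor, and we call the resulting bounds \emph{geometric}. The dissimilarity need not be symmetric, convex, or computable. It may be tailored to the problem and to the algorithm, and the algorithm may be designed for the sole purpose of admitting a good bound.

In this paper, we show that the answer is no, and we compute the loss. For convex Lipschitz learning, geometric bounds require the square of the optimal sample size. For smooth and strongly convex learning, they lose the condition number. This factor appears in Theorem~7 of \citet{RR}, and it cannot be removed by changing the algorithm or the distance. For the classification of two well-separated clusters in a metric space, no geometric bound tends to zero at all. Yet this problem is solved by a nearest-neighbor rule that makes at most one leave-one-out mistake on every data set. Thus the two kinds of deterministic statement in \citet{RR}, comparisons through a distance and leave-one-out inequalities, differ greatly in strength.

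All of these results come from one observation. Suppose that $S_0$ and $S_1$ are two samples from one distribution, and that $S_1$ and $S_2$ are two samples from another. A distance that is small for samples with a common source must then be small for $S_0$ and $S_2$, so a geometric bound promises that the model trained on $S_0$ does well on $S_2$. Learnability makes no such promise. We construct short chains of samples along which every algorithm breaks it.

Earlier work has established limits for specific methods of proving generalization. These include uniform convergence and empirical risk minimization \citep{SSSS,Feldman,NK,BL}, PAC-Bayes bounds \citep{LM}, information-theoretic bounds \citep{Livni23,Attias}, and accurate estimation of gradients \citep{Livni22}. \citet{Ahn} determined how close the outputs of two runs of a first-order method can be, which concerns one particular distance. \citet{AHHM} found learnable partial concept classes that are not contained in any class of finite VC dimension, which rules out another family of distances. To our knowledge, no previous lower bound applies to all distances at once. We use several ideas and two theorems from the literature, and credit them where they appear.

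Section~\ref{sec:setup} defines geometric bounds. Section~\ref{sec:duality} gives an exact variational formula for the best of them in terms of chains of samples. Section~\ref{sec:convex} determines the optimal geometric rates for convex learning in Euclidean space. Section~\ref{sec:margin} treats the two-cluster problem. Finally, Section~\ref{sec:erm} gives an exponential separation for a problem in which every data set is allowed and the algorithm is an exact minimizer of the training loss.

\section{The basic setup}\label{sec:setup}

A learning problem consists of a set $\cZ$ of examples, a convex set $\cF$ of models, and a loss $\ell:\cZ\times\cF\to\Reals$ that is bounded below and convex in the model. Convexity is no restriction, since any model class can be replaced by its set of mixtures. This also accounts for randomized algorithms. The evaluation of a model $f$ on a sample $S=(z_1,\dots,z_n)$ is
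\begin{align*}
L(S,f):=\frac1n\sum_{i=1}^n\ell(z_i,f).
\end{align*}
A problem may come with an assumption on the data, such as separability with a margin. We encode it as a family of \emph{admissible} finite subsets of $\cZ$, closed under taking subsets. A sample is admissible if its set of entries is, and a finitely supported distribution is admissible if its support is. Outside Section~\ref{sec:margin}, our examples make no assumption and everything is admissible. Samples and distributions below are always admissible, and samples have size $n$.

An algorithm $\cA$ maps samples to models. When it is trained on $\Sin$ and evaluated on $\Sout$, its excess loss is
\begin{align*}
\gap_\cA(\Sin,\Sout):=L(\Sout,\cA(\Sin))-\inf_{f\in\cF}L(\Sout,f).
\end{align*}
Write $\Ex_\mu$ for the expectation when all $2n$ entries of $\Sin$ and $\Sout$ are drawn independently from $\mu$. The \emph{statistical rate} of the problem is
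\begin{align*}
\Stat(n):=\inf_\cA\,\sup_\mu\,\Ex_\mu\gap_\cA(\Sin,\Sout).
\end{align*}

\paragraph{Geometric bounds.} Let $K\ge1$. A \emph{$K$-geometric bound} is an algorithm $\cA$ together with a nonnegative function $\dissim$ such that, for all samples $S,S',S''$,
\begin{align}
\gap_\cA(S,S')&\le\dissim(S,S'),\label{eq:bound}\\
\dissim(S,S'')&\le K\big(\dissim(S,S')+\dissim(S',S'')\big).\label{eq:triangle}
\end{align}
Its \emph{rate} is $\sup_\mu\Ex_\mu\dissim(\Sin,\Sout)$, the guarantee it yields once the i.i.d.\ assumption is made. We let $\Geo_K(n)$ be the infimum of the rates of all $K$-geometric bounds. Clearly $\Stat(n)\le\Geo_K(n)\le\Geo_1(n)$. Without \eqref{eq:triangle}, the infimum would equal $\Stat(n)$.

Every pseudometric on samples satisfies \eqref{eq:triangle} with $K=1$. This includes Wasserstein distances, integral probability metrics, $\sup_f|L(S,f)-L(S',f)|$, and $\|\cA(S)-\cA(S')\|$. The square of a pseudometric satisfies it with $K=2$. The condition is preserved by sums and maxima, and by adding arbitrary nonnegative terms $a(S)+b(S')$, such as a regularization bias or a data-dependent complexity penalty. A lower bound on $\Geo_K$ also applies to any bound obtained by weakening a $K$-geometric one. For instance, when minimizers are unique, the gradient bound in Theorem~7 of \citet{RR} is a weakening of a bound by the squared distance between the minimizers. We make no such claim about their bounds that refit the model on $\Sin\cup\Sout$.

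Bounds that compare the test loss with the training loss are covered as well. Suppose that $L(S',\cA(S))\le L(S,\cA(S))+D(S,S')$ for all $S,S'$, where $D\ge0$ satisfies \eqref{eq:triangle}, and let $e(S):=\gap_\cA(S,S)$ be the optimization error. Since $L(S,\cA(S))\le L(S,\cA(S'))+e(S)$, a second use of the hypothesis gives
\begin{align*}
\gap_\cA(S,S')\le D(S,S')+D(S',S)+e(S)+e(S').
\end{align*}
This is a $K$-geometric bound with rate $2\sup_\mu\Ex_\mu[D(\Sin,\Sout)+e(\Sin)]$.

\paragraph{Linked samples.} Two random samples $S,S'$ are \emph{linked} if there is a random distribution $\mu$ such that, conditionally on $\mu$, their $2n$ entries are i.i.d.\ with law $\mu$. This relation is symmetric. If a geometric bound has rate $\eps$, then
\begin{align}\label{eq:linked}
\Ex\dissim(S,S')\le\eps\qquad\text{whenever $S$ and $S'$ are linked.}
\end{align}
Splitting a sequence in half and using induction, we also obtain from \eqref{eq:triangle} that
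\begin{align}\label{eq:chain}
\dissim(S_0,S_T)\le K^{\lceil\log_2T\rceil}\sum_{t=1}^T\dissim(S_{t-1},S_t).
\end{align}

\section{A variational principle for the best geometric bound}\label{sec:duality}

By \eqref{eq:linked} and \eqref{eq:chain}, an algorithm with a good geometric bound must generalize from one end of a short chain of linked samples to the other. We first show that a suitable form of this condition is also sufficient.

In this section $\cZ$ is finite, $\cF$ is a compact convex subset of a Euclidean space, and $\ell$ is continuous in the model. Let $\Pi$ be the set of laws of linked pairs. It is the convex hull of the measures $\mu^{\otimes2n}$, and it is compact. A \emph{chain} is a random sequence of samples $(S_0,\dots,S_T)$, whose length $T\ge1$ is bounded and may be random. It has \emph{congestion} at most $\tau$ if there is a $\pi\in\Pi$ with
\begin{align*}
\Ex\,\#\{t:(S_{t-1},S_t)=(S,S')\}\le\tau\,\pi(S,S')\qquad\text{for all }S,S'.
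\end{align*}
For example, a chain of fixed length $T$ whose consecutive samples are linked has congestion at most $T$.

\begin{theorem}\label{thm:duality}
We have
\begin{align*}
\Geo_1(n)=\sup\ \frac1\tau\,\inf_\cA\,\Ex\gap_\cA(S_0,S_T),
\end{align*}
where the supremum is over all $\tau>0$ and all chains of congestion at most $\tau$.
\end{theorem}

\begin{proof}
The argument is a form of the classical duality between metrics and multicommodity flows. For a $1$-geometric bound of rate $\eps$ and a chain of congestion at most $\tau$,
\begin{align*}
\Ex\gap_\cA(S_0,S_T)\le\Ex\sum_{t=1}^T\dissim(S_{t-1},S_t)\le\tau\langle\pi,\dissim\rangle\le\tau\eps .
\end{align*}
Thus the supremum is at most $\Geo_1(n)$.

For the converse we may assume $\Geo_1(n)>0$. Call a sequence $\gamma=(S_0,\dots,S_T)$ with $T\ge1$ a \emph{trail} if no ordered pair occurs twice among its steps. There are finitely many trails. For a nonnegative function $w$ on pairs of samples, let $w(\gamma)$ be its sum over the steps of $\gamma$, and write $\gap_\cA(\gamma):=\gap_\cA(S_0,S_T)$. Consider the following convex program in $\cA$ and $w\ge0$:
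\begin{align*}
\text{minimize }&\quad h(w):=\max_{\pi\in\Pi}\langle\pi,w\rangle\\
\text{subject to }&\quad\gap_\cA(\gamma)\le w(\gamma)\ \text{ for all trails }\gamma .
\end{align*}
Its value is $\Geo_1(n)$. Indeed, every $1$-geometric bound is feasible. Conversely, if $(\cA,w)$ is feasible, then the minimum of $w(\gamma)$ over trails from $S$ to $S'$ satisfies \eqref{eq:bound} and \eqref{eq:triangle} with $K=1$, and it is at most $w(S,S')$.

A large constant $w$ is strictly feasible, so there are Lagrange multipliers $q_\gamma\ge0$ with
\begin{align*}
\Geo_1(n)=\inf_\cA\sum_\gamma q_\gamma\gap_\cA(\gamma)+\inf_{w\ge0}\big(h(w)-\langle o,w\rangle\big).
\end{align*}
Here $o(S,S')$ is the sum of $q_\gamma$ over the trails that use the step $(S,S')$. The last infimum is finite, so by homogeneity it is zero. The minimax theorem, with $w$ restricted to the simplex, now gives a $\pi\in\Pi$ with $o\le\pi$. Let $Q:=\sum_\gamma q_\gamma$, which is positive because $\Geo_1(n)>0$. The chain that equals $\gamma$ with probability $q_\gamma/Q$ has congestion at most $\tau=1/Q$ and attains the value $\Geo_1(n)$.
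\end{proof}

\noindent The rest of the paper constructs chains that are hard for every algorithm.

\section{Geometric bounds for convex evaluations}\label{sec:convex}

Let $0\le\alpha\le1$ and $1\le M\le\infty$. The class $\cC(\alpha,M)$ consists of the problems in which $\cZ$ is finite, $\cF$ is the Euclidean unit ball of some $\Reals^d$, and
\begin{align*}
\ell(z,f)=\varphi(z,f)+\frac\alpha2\|f\|^2 .
\end{align*}
Each $\varphi(z,\cdot)$ is convex on $\Reals^d$, has subgradients of norm at most $1$ on $\cF$, and has an $M$-Lipschitz gradient if $M<\infty$. Thus $\cC(0,\infty)$ is the class of convex Lipschitz problems. The stability analysis of regularized minimization \citep{BE,SSSS} gives
\begin{align}\label{eq:stat}
\Stat(n)=O\Big(\min\Big\{\frac1{\sqrt n},\frac1{\alpha n}\Big\}\Big)
\end{align}
in every dimension. The geometric rate is instead governed by
\begin{align*}
G:=\min\Big\{\frac1{n^{1/4}},\ \Big(\frac Mn\Big)^{1/3},\ \frac1{\alpha\sqrt n},\ \frac M{\alpha^2n}\Big\},
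\end{align*}
where $1/0=\infty$.

\begin{theorem}\label{thm:convex}
Let $n\ge1$.
\begin{enumerate}
\item[(a)] Every problem in $\cC(\alpha,M)$ has $\Geo_2(n)\le65\,G$. If $M=\infty$, then $\Geo_1(n)\le5\,G$.
\item[(b)] Some problem in $\cC(\alpha,M)$, of dimension $d=O(n^3)$, has $\Geo_K(n)\ge cG/K$ for all $K\ge1$, where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\noindent Part (a) is standard perturbation analysis. We include the proof to exhibit the distances.

\begin{proof}[Proof of Theorem~\ref{thm:convex}(a)]
Fix $\lambda\in[\alpha,1]$ with $\lambda>0$. Let $f_S$ minimize $L_\lambda(S,f):=L(S,f)+\frac{\lambda-\alpha}2\|f\|^2$ over $\cF$, and set $\cA(S):=f_S$. Then
\begin{align}\label{eq:regularized}
\gap_\cA(S,S')\le\frac{\lambda-\alpha}2+L_\lambda(S',f_S)-L_\lambda(S',f_{S'}).
\end{align}
Define $L_\lambda(\mu,\cdot)$ and $f_\mu$ in the same way, averaging over $\mu$. By the sum rule for subdifferentials, there are $g_z\in\partial\varphi(z,f_\mu)$ whose mean $g_\mu$ satisfies $\langle g_\mu+\lambda f_\mu,f-f_\mu\rangle\ge0$ for all $f\in\cF$. Let $\Delta:=\|\frac1n\sum_ig_{z_i}-g_\mu\|$, so that $\Ex_\mu\Delta^2\le1/n$. With $r:=\|f_S-f_\mu\|$, strong convexity gives
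\begin{align*}
-\frac\lambda2r^2\ \ge\ L_\lambda(S,f_S)-L_\lambda(S,f_\mu)\ \ge\ -\Delta r+\frac\lambda2r^2 ,
\end{align*}
and hence $r\le\Delta/\lambda$.

Since $L_\lambda$ is $2$-Lipschitz on $\cF$, \eqref{eq:regularized} yields a $1$-geometric bound with
\begin{align*}
\dissim(S,S')=\frac{\lambda-\alpha}2+2\|f_S-f_{S'}\|,\qquad\text{of rate at most}\quad\frac{\lambda-\alpha}2+\frac4{\lambda\sqrt n}.
\end{align*}
The choices $\lambda=\max\{\alpha,n^{-1/4}\}$ and $\lambda=\alpha$ give the first and third terms of $G$.

Now let $M<\infty$, put $v_S:=\nabla L_\lambda(S,f_S)$, and define the pseudometric
\begin{align*}
D(S,S'):=\|f_S-f_{S'}\|+\|v_S-v_{S'}\|/M .
\end{align*}
The function $L_\lambda$ is $2M$-smooth, and $\langle v_S,f_{S'}-f_S\rangle\ge0$ by optimality. Therefore
\begin{align*}
L_\lambda(S',f_S)-L_\lambda(S',f_{S'})\le\langle v_{S'}-v_S,f_S-f_{S'}\rangle+M\|f_S-f_{S'}\|^2\le MD(S,S')^2 .
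\end{align*}
Moreover $\|v_S-v_\mu\|\le2Mr+\Delta$, so $D(S,\mu)\le3r+\Delta/M\le4\Delta/\lambda$. Thus $\frac{\lambda-\alpha}2+MD^2$ is a $2$-geometric bound of rate at most $\frac{\lambda-\alpha}2+\frac{64M}{\lambda^2n}$. Taking $\lambda=\alpha$ gives the fourth term of $G$. The second term can be the minimum only if $M\le n$, and then we take $\lambda=\max\{\alpha,(M/n)^{1/3}\}$.
\end{proof}

For the lower bound, a chain of length two suffices.

\begin{lemma}\label{lem:triple}
Let $\eta:=10^{-5}G$. There are a problem in $\cC(\alpha,M)$ of dimension $O(n^3)$ and random samples $S_0,S_1,S_2$ such that $S_0,S_1$ are linked, $S_1,S_2$ are linked, and every map $\cA:\cZ^n\to\Reals^d$ satisfies
\begin{align*}
\gap_\cA(S_0,S_2)\ge\eta\qquad\text{with probability at least }0.9.
\end{align*}
\end{lemma}

The construction joins two known phenomena. An accurate estimate of a mean must correlate with the noise in its own sample, as in the fingerprinting arguments of \citet{BUV} and \citet{DSSUV}. A sample can also miss one of exponentially many directions that the population penalizes, as in \citet{SSSS} and \citet{Feldman}. We arrange for the direction missed by $S_1$ to be the noise of $S_0$. Neither of the two links reveals this coincidence.

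\begin{proof}
\emph{Parameters.} Put
\begin{align*}
\lambda:=\max\{\alpha,G/2\},\qquad\rho:=\frac1{\lambda\sqrt n},\qquad\omega(r):=\min\{r,Mr^2\}\quad(r>0).
\end{align*}
Then $\lambda\le1$ and $\lambda-\alpha\le1/2$. We also have
\begin{align}\label{eq:rho}
\rho\ge\omega(\rho)\ge G .
\end{align}
If $\lambda=\alpha$, this follows from the last two terms in the definition of $G$. Otherwise $\rho\ge1/(G\sqrt n)$, and it follows from $G^2\le n^{-1/2}$ and $G^3\le M/n$. Let $N:=100^{n+1}$ and $d:=\lceil Cn/\eta^2\rceil$ for a large absolute constant $C$. Since $G\ge1/n$, we have $d=O(n^3)$.

\emph{The problem.} Let $\cN$ be a finite $\eta$-net of the ball of radius $2$ in $\Reals^d$, contained in that ball. Let $[v]$ denote the point of $\cN$ nearest to $v$, with ties broken by a fixed order. An example is a pair $z=(g,U)$ with $g\in\cN$ and $U\subseteq\cN$. Its loss is
\begin{align*}
\ell(z,f):=\frac\lambda2\|f\|^2-\frac18\langle g,f\rangle+H\big(\dist(f,C_U)\big),\qquad C_U:=\{f:\langle v,f\rangle\le\eta\text{ for all }v\in U\}.
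\end{align*}
Here $H(r):=Mr^2/8$ for $r\le1/M$ and $H(r):=(r-\frac1{2M})/4$ otherwise, with $H(r):=r/4$ when $M=\infty$. The function $H$ is increasing, and $H\ge\omega/8$. For finite $M$, the last term of the loss is one quarter of a Moreau envelope of the distance to a nonempty closed convex set. So this term is convex, $\frac14$-Lipschitz, and $\frac M4$-smooth. It follows that $\varphi=\ell-\frac\alpha2\|\cdot\|^2$ is convex, has subgradients of norm at most $\frac12+\frac14+\frac14$ on $\cF$, and is $(\frac12+\frac M4)$-smooth. The problem therefore belongs to $\cC(\alpha,M)$.

\emph{The samples.} In this proof a \emph{Gaussian} is a vector with law $\mathrm N(0,I/d)$, and a \emph{mask} is a random subset of $\{1,\dots,N\}$ that contains each index independently with probability $0.99$. For $\theta\in\Reals^d$ and a list of vectors $u=(u_1,\dots,u_N)$, write
\begin{align*}
z(\theta,u;\xi,B):=\big([\lambda\theta+\xi],\ \{[u_j]:j\in B\}\big),
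\end{align*}
and let $\mu_{\theta,u}$ be the law of this example for an independent Gaussian $\xi$ and mask $B$.

Draw, all independently, Gaussians $\theta$ and $u_0,\dots,u_N$, and for each $i\le n$ Gaussians $\chi_i,\xi^1_i,\xi^2_i$ and masks $B^0_i,B^1_i,B^2_i$. With $u=(u_1,\dots,u_N)$, set
\begin{align*}
S_1:=\big(z(\theta,u;\xi^1_i,B^1_i)\big)_{i\le n},\qquad S_2:=\big(z(\theta,u;\xi^2_i,B^2_i)\big)_{i\le n}.
\end{align*}
These samples are linked through $\mu_{\theta,u}$.

Let $J$ be the least index in $\{1,\dots,N\}$ that lies in none of $B^1_1,\dots,B^1_n$, and let $J:=0$ if there is none. Obtain $u'_0,\dots,u'_N$ from $u_0,\dots,u_N$ by exchanging the entries $0$ and $J$. Put $u':=(u'_1,\dots,u'_N)$ and $\zeta:=u'_0=u_J$. The index $J$ depends only on the masks. Hence $\zeta,u'_1,\dots,u'_N$ are independent Gaussians, and they are independent of $\theta$, the masks, and all the $\chi_i,\xi^1_i,\xi^2_i$. With $\bar\chi$ denoting the average of the $\chi_i$, define
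\begin{align*}
\xi^0_i:=\frac\zeta{\sqrt n}+\chi_i-\bar\chi,\qquad S_0:=\big(z(\theta,u';\xi^0_i,B^0_i)\big)_{i\le n}.
\end{align*}
The mean of a Gaussian sample is independent of its residuals, so the $\xi^0_i$ are independent Gaussians. They are also independent of $\theta$, $u'$, the masks, and the $\xi^1_i$. Since no mask of $S_1$ contains $J$, the sample $S_1$ is unchanged when $u$ is replaced by $u'$. Consequently $S_0$ and $S_1$ are linked through $\mu_{\theta,u'}$.

\emph{A good event.} Fix $\cA$, and let $f:=\cA(S_0)$, $f^\circ:=\theta/8$, and $r:=\|f-f^\circ\|$. Because
\begin{align*}
\lambda\theta+\xi^0_i=\lambda(\theta+\rho\zeta)+\chi_i-\bar\chi,
\end{align*}
the sample $S_0$ depends on $(\theta,\zeta)$ only through $\theta+\rho\zeta$. This vector and $\rho\theta-\zeta$ are jointly Gaussian and uncorrelated. Therefore $\rho\theta-\zeta$ is independent of $f$.

We note that $\rho\le2$. This is clear if $\alpha\ge n^{-1/2}$. Otherwise all four terms of $G$ are at least $n^{-1/2}$, and so $\lambda\ge n^{-1/2}/2$. Let $\bar\xi$ be the average of the $\xi^2_i$, and consider the following events.
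\begin{enumerate}
\item[(E1)] $J\ne0$, and $J\in B^2_i$ for at least $n/2$ values of $i$.
\item[(E2)] $0.9\le\|\theta\|\le1.1$, and all the vectors $u_j$ and $\lambda\theta+\xi^2_i$ have norm at most $2$.
\item[(E3)] $\langle u_j,\theta\rangle\le\eta\|\theta\|$ for $1\le j\le N$, \ $\langle\rho\theta-\zeta,f\rangle\le\eta\|f\|$, \ and $\langle\bar\xi,f-f^\circ\rangle\le\eta r$.
\end{enumerate}
By Markov's inequality, (E1) fails with probability at most $(1-100^{-n})^N+0.02\le e^{-100}+0.02$. By concentration of the Gaussian norm, (E2) fails with probability at most $(N+n+3)e^{-c_0d}$ for an absolute $c_0>0$. Each inner product in (E3) pairs a centered normal vector of covariance at most $5I/d$ with an independent vector. So (E3) fails with probability at most $(N+2)e^{-d\eta^2/10}$. If $C$ is large enough, the three events hold together with probability at least $0.9$. Assume that they do.

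\emph{The excess loss.} We have $f^\circ\in\cF$ and $\langle[u_j],f^\circ\rangle\le2\eta\|\theta\|/8\le\eta$ for all $j\ge1$. Thus $f^\circ$ lies in each of the constraint sets $C_1,\dots,C_n$ of the examples in $S_2$. The first components of these examples average to $\lambda\theta+\bar\xi$, up to a rounding error of norm at most $\eta$. Completing the square gives
\begin{align}\label{eq:excess}
\gap_\cA(S_0,S_2)\ge L(S_2,f)-L(S_2,f^\circ)\ge\frac\lambda2r^2-\frac{\eta r}4+\frac1n\sum_{i=1}^nH\big(\dist(f,C_i)\big).
\end{align}
If $r>1/16$, the right-hand side is at least $\frac1{16}(\frac\lambda{32}-\frac\eta4)\ge\eta$, because $\lambda\ge G/2$.

If $r\le1/16$, then $\|f\|\le1$ and $\langle\theta,f\rangle\ge\|\theta\|^2/8-\|\theta\|/16\ge0.045$. By (E2) and (E3),
\begin{align*}
\langle[u_J],f\rangle\ge\langle\zeta,f\rangle-\eta\ge\rho\langle\theta,f\rangle-2\eta\ge0.045\rho-2\eta .
\end{align*}
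Since $\|[u_J]\|\le2$, every $i$ with $J\in B^2_i$ satisfies $\dist(f,C_i)\ge(0.045\rho-3\eta)/2\ge\rho/50$, by \eqref{eq:rho}. For these $i$,
\begin{align*}
H\big(\dist(f,C_i)\big)\ge\frac{\omega(\rho/50)}8\ge\frac{\omega(\rho)}{20000}\ge5\eta .
\end{align*}
By (E1), the right-hand side of \eqref{eq:excess} is then at least $5\eta/2-\eta/64\ge\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}(b)]
Take the problem in Lemma~\ref{lem:triple} and a $K$-geometric bound of rate $\eps$. By \eqref{eq:bound}, \eqref{eq:triangle}, and \eqref{eq:linked},
\begin{align*}
0.9\,\eta\le\Ex\dissim(S_0,S_2)\le K\,\Ex\big[\dissim(S_0,S_1)+\dissim(S_1,S_2)\big]\le2K\eps .
\end{align*}
This is the claim, with $c=4.5\cdot10^{-6}$.
\end{proof}

\paragraph{Comparison with the statistical rates.} For $\cC(0,\infty)$, an excess loss of $\eps$ is attained with $O(\eps^{-2})$ examples, while a geometric bound needs order $\eps^{-4}$ examples to certify it. With smoothness alone it needs order $\eps^{-3}$. With strong convexity alone, the rate $1/(\alpha n)$ in \eqref{eq:stat} becomes $1/(\alpha\sqrt n)$. With both, and for large $n$, it becomes $M/(\alpha^2n)$, which is the rate delivered by Theorem~7 of \citet{RR}. That theorem concerns unconstrained problems. Our lower bound applies there too, because Lemma~\ref{lem:triple} allows outputs anywhere in $\Reals^d$. In each regime, nothing improves on comparing the solutions of the two optimization problems.

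\begin{remark}
Passing to high-probability statements, or to nonlinear functions of a distance, does not help. Suppose that $\gap_\cA\le\Psi(D)$ for the problem in Lemma~\ref{lem:triple}, where $\Psi$ is nondecreasing and $D$ obeys the triangle inequality. Suppose also that $D(\Sin,\Sout)\le r$ with probability at least $3/4$ under every $\mu$. With positive probability, both links have length at most $r$ and the event of the lemma occurs. Hence $\Psi(2r)\ge10^{-5}G$.
\end{remark}

\section{Geometric bounds for hard-margin classifiers}\label{sec:margin}

We now turn to a problem for which geometric bounds do not converge at all. Let $\cX$ be a metric space and let $R\ge2$ be an integer. Take
\begin{align*}
\cZ=\cX\times\{0,1\},\qquad\cF=[0,1]^\cX,\qquad\ell((x,y),f)=|f(x)-y| .
\end{align*}
This loss is the error probability of a randomized classifier. A set of examples is admissible if points with equal labels are at distance at most $1$ and points with different labels are at distance at least $R$. Every admissible sample can be fitted exactly, so $\gap_\cA$ is the test error. We call this the \emph{two-cluster problem}. Related separation conditions appear in \citet{BBV} and \citet{ALMW}.

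The problem is very easy to learn. Predict $1$ exactly at the points within distance $1$ of a positive training example. A negative point is never misclassified, and a positive point is misclassified only if the training set has no positive point. So the rule makes at most one leave-one-out mistake on any admissible data set, and exchangeability gives $\Stat(n)\le1/(n+1)$.

\begin{theorem}\label{thm:clusters}
For the two-cluster problem in $\cX=\ell^\infty$ and every $n\ge1$,
\begin{align*}
\frac1{R+1}\le\Geo_1(n)\le\frac1{R+1}+\frac3{n^{1/3}} .
\end{align*}
Moreover, $\Geo_K(n)\ge K^{-\lceil\log_2R\rceil}/(R+1)$ for all $K\ge1$. The upper bound holds in every metric space.
\end{theorem}

For the lower bound we slide the two clusters around a circle until they have changed places. To make each step look like i.i.d.\ sampling, we use the following theorem of \citet{Solecki}: \emph{every finite metric space $X$ is contained in a finite metric space $X^+$ such that each isometry between two subsets of $X$ extends to an isometry of $X^+$ onto itself.}

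\begin{proof}
\emph{Lower bound.} Let $T:=R+1$ and let $s>2n^2$ be an integer. For $j\in\mathbb Z/2T\mathbb Z$, take pairwise disjoint sets $B_j=\{b_{j,1},\dots,b_{j,n}\}$ and $D_j$, with $|D_j|=s-2n$. Put $C_j:=B_j\cup D_j\cup B_{j+1}$. Join two points by an edge if they lie in a common $C_j$. Let $X$ be the resulting graph, with the minimum of the graph distance and $R$ as its metric.

Place $B_j$ at position $j$ and $D_j$ at position $j+\frac12$ on a circle of length $2T$. An edge changes the position by at most $1$, and the arcs occupied by $C_j$ and $C_{j+T}$ are $T-1=R$ apart. So all distances between $C_j$ and $C_{j+T}$ equal $R$, while distinct points of either set are at distance $1$. It follows that every permutation of $C_j\cup C_{j+T}$ that preserves both parts is an isometry. It also follows that the following distribution $\mu_j$ is admissible: draw a uniform label, and then a uniform point of $C_j$ if the label is $1$, or of $C_{j+T}$ if it is $0$.

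Let $y^0,\dots,y^{T-1}$ be independent and uniform in $\{0,1\}^n$, and let $y^T_i:=1-y^0_i$. For $0\le j\le T$, let the $i$th entry of $S_j$ be
\begin{align*}
(b_{j,i},1)\ \text{ if }y^j_i=1,\qquad(b_{j+T,i},0)\ \text{ if }y^j_i=0 .
\end{align*}
Then $S_T$ has the same points as $S_0$, with all labels reversed.

Let $X^+$ be given by Solecki's theorem. Like any finite metric space, it embeds isometrically in $\ell^\infty$, and we regard it as a subset of $\ell^\infty$. Let $g$ be a uniformly random isometry of $X^+$, independent of the labels. It acts on samples and distributions by moving the points.

Fix $0\le j<T$. The samples $S_j,S_{j+1}$ consist of $2n$ distinct points with independent uniform labels. The positive points lie in $C_j$ and the negative ones in $C_{j+T}$. Let $\sigma$ permute these two sets uniformly and independently. Given the labels, $(\sigma S_j,\sigma S_{j+1})$ is distributed as an i.i.d.\ sample from $\mu_j$ with those labels, conditioned on having distinct points. The conditioning event has probability at least $\beta:=1-2n^2/s$. Hence the law of $(\sigma S_j,\sigma S_{j+1})$ is at most $\beta^{-1}\mu_j^{\otimes2n}$.

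Each $\sigma$ extends to an isometry of $X^+$, and composing $g$ with a fixed isometry does not change its law. So $(gS_j,gS_{j+1})$ has the same law as $(g\sigma S_j,g\sigma S_{j+1})$. This law is at most $\beta^{-1}\Ex_g(g\mu_j)^{\otimes2n}$, and every $g\mu_j$ is admissible. For a $K$-geometric bound of rate $\eps$, we conclude that
\begin{align*}
\Ex\dissim(gS_j,gS_{j+1})\le\eps/\beta\qquad\text{and}\qquad\Ex\dissim(gS_{j+1},gS_j)\le\eps/\beta .
\end{align*}
The errors of the model $\cA(gS_1)$ on $gS_0$ and $gS_T$ add up to $1$. There is one step from $S_1$ to $S_0$, and there are $R$ steps from $S_1$ to $S_T$. By \eqref{eq:bound} and \eqref{eq:chain},
\begin{align*}
1\le\Ex\big[\dissim(gS_1,gS_0)+\dissim(gS_1,gS_T)\big]\le K^{\lceil\log_2R\rceil}(R+1)\,\eps/\beta .
\end{align*}
Letting $s\to\infty$ proves both lower bounds.

\emph{Upper bound.} Let $P_S$ and $N_S$ be the sets of positive and negative points of $S$, and let $p_S$ be its fraction of positive examples. With $t:=n^{-1/3}$ and $\dist(x,\emptyset)=\infty$, define
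\begin{align*}
\psi_S(x):=\min\{\dist(x,P_S),R\}+\mathbf 1[x\in N_S],\qquad w_S:=\min\{1,p_S/t\},
\end{align*}
and let $\cA(S):=w_S\big(1-\psi_S/(R+1)\big)$. This model equals $0$ on $N_S$ and $w_S$ on $P_S$, so its training error is $p_S(1-w_S)\le t$. Therefore
\begin{align*}
\dissim(S,S'):=t+\|\cA(S)-\cA(S')\|_\infty
\end{align*}
gives a $1$-geometric bound.

Let $S,S'$ be drawn from the same $\mu$, and suppose first that both contain a positive point. If $x\in N_S\cup N_{S'}$, both truncated distances in $\psi_S(x)$ and $\psi_{S'}(x)$ equal $R$. Otherwise both indicators vanish, and the distances differ by at most $1$ because $P_S\cup P_{S'}$ has diameter at most $1$. Thus $\|\psi_S-\psi_{S'}\|_\infty\le1$, and
\begin{align*}
\|\cA(S)-\cA(S')\|_\infty\le|w_S-w_{S'}|+\frac1{R+1}.
\end{align*}
This inequality also holds if one of the samples has no positive point, since its weight and its model are then zero. If $p$ is the probability of label $1$ under $\mu$, then $|w_S-\min\{1,p/t\}|\le|p_S-p|/\max\{p,t\}$. The expectation of the right-hand side is at most $\sqrt{p/n}/\max\{p,t\}\le1/\sqrt{tn}=t$. So $\Ex_\mu|w_S-w_{S'}|\le2t$, and the rate is at most $3t+1/(R+1)$.
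\end{proof}

\noindent The two-cluster problem can be learned online with one mistake, and its samples can be compressed to one example. Theorem~\ref{thm:clusters} shows that neither property implies a convergent geometric bound.

The theorem also contains the qualitative form of the result of \citet{AHHM} mentioned in the introduction. The admissible labelings form a partial concept class of VC dimension one. If a class $\mathcal H$ of finite VC dimension could fit all of them, then interpolation in $\mathcal H$, with the pseudometric $\sup_{h\in\mathcal H}|L(S,h)-L(S',h)|$, would be a geometric bound whose rate tends to zero.

\section{Geometric bounds for empirical risk minimization}\label{sec:erm}

The two-cluster problem makes an assumption on the data. We close by showing that geometric bounds can be exponentially wasteful without any such assumption, for a problem with linear evaluations that is learned by an exact minimizer of the training loss.

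\begin{theorem}\label{thm:erm}
For every $N\ge1$ there is a problem in which $\cZ$ is finite, all samples are admissible, $\cF$ is a simplex, and the losses are linear with values in $[0,1]$, such that the following hold.
\begin{enumerate}
\item[(a)] For every $n$, some algorithm that returns an exact minimizer of $L(S,\cdot)$ satisfies
\begin{align*}
\sup_\mu\Ex_\mu\gap_\cA(\Sin,\Sout)\le\frac2n+\sqrt{\frac{\log(5Nn)}n}.
\end{align*}
\item[(b)] $\Geo_K(n)\ge1/(4K)$ for all $n\le N$ and all $K\ge1$.
\end{enumerate}
\end{theorem}

Thus $O(\log N)$ examples suffice for any fixed accuracy, while geometric bounds remain bounded away from zero up to $N$ examples.

The construction uses the acyclic groups of \citet{Otto}. Let $\Gamma$ be a group generated by a set $E$ of distinct elements of order two, and write $\Gamma[I]$ for the subgroup generated by $I\subseteq E$. A \emph{coset cycle} of length $k\ge2$ is a sequence of pairs $(g_i,I_i)$, indexed by $i\in\mathbb Z/k\mathbb Z$, such that for all $i$
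\begin{align*}
g_{i+1}\in g_i\Gamma[I_i]\qquad\text{and}\qquad g_i\Gamma[I_{i-1}\cap I_i]\ \cap\ g_{i+1}\Gamma[I_i\cap I_{i+1}]=\emptyset .
\end{align*}
Otto's theorem states that \emph{for every finite set $E$ and every $k$, there is a finite group generated by $E$ in this way that has no coset cycle of length at most $k$.}

\begin{lemma}\label{lem:cosets}
Suppose that $\Gamma$ has no coset cycle of length at most $4$.
\begin{enumerate}
\item[(i)] No $e\in E$ belongs to $\Gamma[E\setminus\{e\}]$.
\item[(ii)] Let $z,z'$ be disjoint left cosets of subgroups generated by subsets of $E$. For each $I\subseteq E$, at most one left coset of $\Gamma[I]$ meets both $z$ and $z'$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (i) failed, then $(1,\{e\}),(e,E\setminus\{e\})$ would be a coset cycle of length $2$. For (ii), suppose that two distinct cosets $w,w'$ of $\Gamma[I]$ meet both $z$ and $z'$. They are disjoint. Write $(c_1,c_2,c_3,c_4):=(z,w,z',w')$, where $c_i$ is a coset of $\Gamma[I_i]$, and choose $g_i\in c_{i-1}\cap c_i$. Then $g_{i+1}\in c_i=g_i\Gamma[I_i]$. The sets $g_i\Gamma[I_{i-1}\cap I_i]\subseteq c_{i-1}$ and $g_{i+1}\Gamma[I_i\cap I_{i+1}]\subseteq c_{i+1}$ are disjoint, so we have a coset cycle of length $4$.
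\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Let $s:=24N^2$ and $E:=\{1,\dots,s\}^N$, and take $\Gamma$ from Otto's theorem with $k=4$. For $x\le s$, let $\Gamma_x$ be generated by the tuples $e\in E$ in which $x$ occurs. Let $\cZ$ be the set of all left cosets of $\Gamma_1,\dots,\Gamma_s$, let $\cF$ be the simplex of probability vectors on $\cZ$, and set
\begin{align*}
\ell(z,f):=\sum_{w\in\cZ}f(w)\,\mathbf 1[w\cap z=\emptyset].
\end{align*}
We identify each $w\in\cZ$ with a vertex of $\cF$. The task is to find a coset that meets as many examples as possible.

(a) Given $S$, define a coset $w_{i,j,x}$ for all $i,j\le n$ and $x\le s$. If $z_i,z_j$ are disjoint and some coset of $\Gamma_x$ meets both, take this coset, which is unique by Lemma~\ref{lem:cosets}(ii). Otherwise take $z_i$.

One of these cosets minimizes $L(S,\cdot)$. To see this, take a minimizing vertex $w$ and consider the examples that it meets. There is at least one. If they intersect pairwise, then any one of them, say $z_i=w_{i,i,1}$, is also a minimizer. Otherwise two of them, $z_i$ and $z_j$, are disjoint, and $w=w_{i,j,x}$ for some $x$. Let $\cA(S)$ be a minimizer of this form.

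Write $L(\mu,f)$ for the expected loss under $\mu$. Since $\Sin$ and $\Sout$ have the same law,
\begin{align*}
\Ex_\mu\gap_\cA(\Sin,\Sout)=\Ex\big[L(\mu,\cA(S))-L(S,\cA(S))\big]\le\Ex\max_{i,j,x}\big[L(\mu,w_{i,j,x})-L(S,w_{i,j,x})\big].
\end{align*}
For fixed $(i,j,x)$, the examples $z_i,z_j$ determine $w_{i,j,x}$ and contribute at most $2/n$ to the difference. Conditionally on them, the contribution of the other examples is centered and sub-Gaussian with variance proxy $1/(4n)$, by Hoeffding's lemma. The expected maximum is therefore at most $2/n+\sqrt{\log(n^2s)/(2n)}$. Since $n^2s\le(5Nn)^2$, this proves (a).

(b) Let $n\le N$. For $g\in\Gamma$ and $e=(x_1,\dots,x_N)\in E$, put $S(g,e):=(g\Gamma_{x_1},\dots,g\Gamma_{x_n})$. Since $e$ belongs to each $\Gamma_{x_i}$, we have $S(ge,e)=S(g,e)$. All entries of $S(g,e)$ contain $g$, so its minimal loss is zero. For fixed $g$ and uniform $e$, it is an i.i.d.\ sample from the law $\mu_g$ of $g\Gamma_x$ with $x$ uniform.

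Draw $g_0\in\Gamma$ and $e_0,e_1,e_2,e_3\in E$ uniformly and independently. Let $g_1:=g_0e_1$ and $g_2:=g_1e_2$, and define
\begin{align*}
S_0&:=S(g_0,e_0),&S_1&:=S(g_0,e_1)=S(g_1,e_1),\\
S_2&:=S(g_1,e_2)=S(g_2,e_2),&S_3&:=S(g_2,e_3).
\end{align*}
Each $g_j$ is uniform and independent of $(e_0,\dots,e_3)$. Hence $S_j$ and $S_{j+1}$ are linked through $\mu_{g_j}$ for $j=0,1,2$.

With probability at least $1-6N^2/s=3/4$, no symbol occurs in two of the four tuples. We claim that, on this event, no element of $\cZ$ meets both an entry $g_0\Gamma_x$ of $S_0$ and an entry $g_2\Gamma_{x'}$ of $S_3$. If a coset of $\Gamma_v$ did, we would have
\begin{align*}
e_1e_2=g_0^{-1}g_2\in\Gamma_x\Gamma_v\Gamma_{x'} .
\end{align*}
The symbols $x,x'$ occur in neither $e_1$ nor $e_2$, and $v$ is absent from at least one of them, which we call $e$. The three subgroups and the other one of $e_1,e_2$ then lie in $\Gamma[E\setminus\{e\}]$. So does $e$, contrary to Lemma~\ref{lem:cosets}(i).

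On the same event, $L(S_0,f)+L(S_3,f)\ge1$ at every vertex $f$, and hence on all of $\cF$. Apply this to $f=\cA(S_1)$ for a $K$-geometric bound of rate $\eps$. We obtain
\begin{align*}
\frac34\le\Ex\big[\dissim(S_1,S_0)+\dissim(S_1,S_3)\big]\le(1+2K)\,\eps\le3K\eps ,
\end{align*}
which proves (b).
\end{proof}

\noindent The problem in Theorem~\ref{thm:erm} depends on $N$, whereas Theorem~\ref{thm:clusters} concerns a single problem for all sample sizes. We do not know whether the two features can be combined, that is, whether some problem with bounded losses and no assumption on the data has $\Stat(n)\to0$ while $\Geo_1(n)$ stays bounded away from zero.

\end{document}
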